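\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amsmath,bm,hyperref}
\newtheorem{observation}{Observation}
\newcommand{\F}{\mathbb F}
\title{The Worst-Case Price of Anarchy of Dynamic Network Creation with Non-strict Paths Is $n^{1/2-o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dynamic Network Creation with Non-strict Paths}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the dynamic network creation game, each of $n$ players buys time-labelled edges at price $\alpha$ and also pays the sum of its hop distances to the others along temporal paths.
We study this game with non-strict paths, whose labels need only be non-decreasing.
This version contains the classical static game as the case of a single label.
We prove that its price of anarchy is $O(1+\min\{\sqrt\alpha,n/\sqrt\alpha\})$ for every $\alpha$, and $\Omega(\sqrt n\,(\alpha/n)^6)$ for $\alpha\leq n/(2\log n)^8$.
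Its maximum over $\alpha$ is therefore $\sqrt n$ up to a polylogarithmic factor.
The lower bound uses five time labels and counts only communication cost.
In comparison, the price of anarchy is known to be $n^{o(1)}$ when time labels are removed, and below $2$ when distances are replaced by reachability.
Time and distance together thus cause a polynomial loss that neither causes alone.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
When the links of a network are active only at chosen times, a message can travel only along links that become active in the right order.
The owner of a link chooses its time to suit its own messages, and the link may then be of little use to anybody else.
It is natural to suspect that selfish scheduling makes routes much longer than selfish construction alone does.
Yet the owner of a link can always activate it earlier at no charge, and any participant can buy a shortcut.
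The question is whether long routes can survive these options on a scale that matters for the whole network.

The \emph{network creation game} was introduced by Fabrikant et al.~\cite{FLMPS03}.
Each of $n$ players buys incident edges at price $\alpha$ and pays the sum of its distances to the others.
They proved that for $\alpha\geq1$ the \emph{price of anarchy} (PoA), the ratio between the social cost of a worst Nash equilibrium and the optimum, is $O(\sqrt\alpha)$.
This bound turned out to be far from tight.
By the work of Albers et al.~\cite{AEEMR06} and Demaine et al.~\cite{DHMZ12}, the PoA is $2^{O(\sqrt{\log n})}$ for every $\alpha$, and constant for $\alpha\leq n^{1-\varepsilon}$ with $\varepsilon>0$ fixed.
Alimi et al.~\cite{ABGL26} recently showed that it is not constant in general, with a lower bound of $\Omega(\sqrt{\log n/\log\log n})$ for infinitely many $n$.

Bil\`o et al.~\cite{BCFGKLS23} brought the game to temporal graphs, with prescribed time labels and players who only want to reach each other.
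Gawendowicz et al.~\cite{GKMS26} let such players choose the labels.
When all labels have the same price, they found that the PoA is below $2$ for non-strict paths and $\Theta(n)$ for strict paths.
The second bound comes from the complete graph with label $1$ on every edge, in which no strict path has two edges.

Bui-Xuan et al.~\cite{BNSTY26} combined free labels with hop distances in the \emph{dynamic network creation game}, which they analysed for strict paths.
They looked for equilibria that are bad because their routes are long, and built one with communication cost $\Omega(n^3)$ for $\alpha\geq n^2/8$.
At such prices the optimum is itself $\Omega(n^3)$, and this equilibrium is within a constant factor of it.
Their large ratios come again from the complete graph, where all distances are $1$.

In this paper we show that long routes do cause a polynomial loss, and we determine its worst-case exponent.
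We consider the game of~\cite{BNSTY26} with non-strict paths, a case not treated there.
In this case the complete graph is unstable for $\alpha>1$ and $n\geq3$, and the static game is recovered by allowing a single label.
Any loss beyond the static bounds is therefore due to the timing of the edges.
We prove that
\[
\Omega\big(\sqrt n/\log^{48}n\big)\ \leq\ \sup_{\alpha>0}PoA(\alpha,n)\ \leq\ O(\sqrt n).
\]
In terms of $\alpha$, and in the worst case over $n$, the original $O(\sqrt\alpha)$ bound of Fabrikant et al.\ remains valid and becomes tight up to a polylogarithmic factor.
For $\alpha=n^{1-\varepsilon}$ with fixed $0<\varepsilon<1/12$, the PoA is polynomial, while the static PoA is constant.
Five time labels suffice for all these lower bounds.
To our knowledge, the best previous lower bound for this game was the one inherited from~\cite{ABGL26}.

The upper bound refines the spanning tree argument of~\cite[Lemma~4]{GKMS26}.
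The lower bound takes from~\cite{BNSTY26} the idea of a long late route whose vertices have early exits.
Finite planes were first used to build equilibria in~\cite{AEEMR06}, and our basic graph is a part of the polarity graph of~\cite{ERS66}.
To control deviations that change many edges, we compare the private targets of a dropped edge with what a new edge can restore, as is done in~\cite{ABGL26}.
The main new ingredient is a way to make a late edge indispensable to its owner while an earlier label would bring that owner nothing.

\section{Non-strict dynamic network creation game}
\label{sec:definition}
The game has an \emph{atomic cost} $\alpha>0$ and a set $V$ of $n\geq2$ players.
A \emph{strategy} of $v$ is a finite set $\bm s(v)\subseteq(V\setminus\{v\})\times\mathbb N^*$.
A \emph{purchase} $(w,t)\in\bm s(v)$ creates the undirected edge $vw$ with time label $t$.
We write $S(v)$ for the set of players $w$ that occur in the purchases of $v$.

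A \emph{temporal path} is a path with a label chosen on each edge, such that the labels are non-decreasing.
The \emph{distance} $d(u,v)$ is the least number of edges of a temporal path from $u$ to $v$, or $\infty$ if there is none.
A walk with non-decreasing labels can be shortened to a temporal path, so we may use walks to bound distances from above.
The \emph{individual cost} of $v$ is the out-reachability cost of~\cite{BNSTY26}:
\[
c(v)=\alpha|\bm s(v)|+\sum_{w\in V}d(v,w).
\]
The \emph{social cost} is $\sum_vc(v)$, and its part $\sum_{v,w}d(v,w)$ is the \emph{communication cost}.
Let $OPT$ be the least social cost of a profile.
A profile is a \emph{Nash equilibrium} if no player can lower its cost by replacing its strategy with any other.
The largest ratio of the social cost of a Nash equilibrium to $OPT$ is $PoA(\alpha,n)$.
Logarithms are in base $2$.

\begin{observation}\label{obs:basic}
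We have $(n-1)(\alpha+n)\leq OPT\leq(n-1)(\alpha+2n)$.
Every equilibrium of the static game, with label $1$ on all edges, is a Nash equilibrium.
In particular Nash equilibria exist, and they all have finite social cost.
\end{observation}
\begin{proof}
A profile of finite cost has at least $n-1$ edges and communication cost at least $n(n-1)$.
The star with label $1$ gives the upper bound.

If all labels are $1$, temporal distances equal static distances.
After a deviation with arbitrary labels, they are at least the new static distances.
Hence static equilibria remain stable.
They include the complete graph for $\alpha\leq1$ and the star for $\alpha\geq1$.
Finally, any player can obtain a finite cost by buying edges to everybody.
\qed
\end{proof}

\section{Square-root bound on the price of anarchy}
\label{sec:upper}
\begin{theorem}\label{thm:upper}
In the non-strict game, every Nash equilibrium has social cost at most $2\alpha n+(2\sqrt\alpha+1)n^2$.
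Hence
\[
PoA(\alpha,n)=O\big(1+\min\{\sqrt\alpha,\,n/\sqrt\alpha\}\big)=O(\sqrt n).
\]
\end{theorem}
\begin{proof}
Fix a player $\rho$ in a Nash equilibrium.
It reaches everybody.
Dijkstra's algorithm on arrival times thus gives a spanning tree $T$ rooted at $\rho$, with one label per edge, whose labels are non-decreasing away from the root (see~\cite{KKK02}).
Assign each labelled edge of $T$ to a player who buys it, and let $t_v$ be the number of edges assigned to $v$.

Let $h=\lceil\sqrt\alpha\rceil$.
Some residue class of depths modulo $h$ contains at most $n/h$ vertices.
Let $X$ consist of this class and $\rho$.
Every vertex is fewer than $h$ steps below a vertex of $X$.

Player $v$ may keep only its $t_v$ assigned edges and buy edges of label $1$ to $X\setminus\{v\}$.
The tree survives, and $v$ then reaches everybody within $h$ steps.
Therefore $c(v)\leq\alpha(t_v+1+n/h)+nh$.
Summing over $v$ with $\sum_vt_v=n-1$ gives the first claim.
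The second follows from Observation~\ref{obs:basic}.
\qed
\end{proof}

\section{High cost of communication with five time labels}
\label{sec:lower}
\begin{theorem}\label{thm:lower}
There is a constant $\kappa>0$ such that the following holds for all sufficiently large $n$ and all $0<\alpha\leq n/(2\log n)^8$.
The non-strict game has a Nash equilibrium with labels in $\{1,\dots,5\}$ whose communication cost is at least
\[
\kappa\,\sqrt n\,(\alpha/n)^6\cdot OPT .
\]
\end{theorem}
Deviating players may use any labels.
We have not tried to optimize the exponents $6$ and $8$.

\begin{corollary}\label{cor:main}
In the non-strict game:
\begin{itemize}
\item as $n\to\infty$, $\sup_\alpha PoA(\alpha,n)$ is $\Omega(\sqrt n/\log^{48}n)$ and $O(\sqrt n)$;
\item as $\alpha\to\infty$, $\sup_n PoA(\alpha,n)$ is $\Omega(\sqrt\alpha/\log^{44}\alpha)$ and $O(\sqrt\alpha)$;
\item for fixed $0<\varepsilon<1/12$, $PoA(n^{1-\varepsilon},n)=\Omega(n^{1/2-6\varepsilon})$.
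\end{itemize}
\end{corollary}
\begin{proof}
The upper bounds are in Theorem~\ref{thm:upper}.
Apply Theorem~\ref{thm:lower} with $\alpha=n/(2\log n)^8$, with $n=\lceil\alpha(4\log\alpha)^8\rceil$, and with $\alpha=n^{1-\varepsilon}$, respectively.
\qed
\end{proof}

The rest of this section proves Theorem~\ref{thm:lower}.
Let $p$ be the least prime with $p^8\geq0.8\,n/\alpha$.
Then $n\leq2^p$, and $\alpha=(0.8+o(1))\,n/p^8$ by the prime number theorem.
Asymptotic notation below refers to $p\to\infty$ and is uniform over players and deviations.
We need a ratio of $\Omega(\sqrt n/p^{48})$.
If $n<p^{90}$, a static equilibrium suffices, since its communication cost is at least $OPT/3$.
So assume $n\geq p^{90}$, and put
\[
r=p^2,\quad q=p^5,\quad k=q-p,\quad m=kq,\quad L=\lfloor\sqrt n/q\rfloor,\quad M=\lfloor L/p^{33}\rfloor .
\]

The plan is as follows.
Almost all players are split into $m$ colours with $N\approx n/m$ players each, and every colour is reached through two hubs.
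The atomic cost is about $0.8\,rN$.
Every purchase saves its owner one hop towards about $r$ colours or more, whereas any other edge is worth at most about $0.6\,r$ colours.
Inside this structure we place $M$ chains of length about $2L$, which outsiders can enter only at one end.
A shortcut into one chain saves only $O(L^2)=O(N)$ hops, so nobody buys it.
Together, the chains cost almost every player at least $ML^2$ hops.

\subsection{Clusters and colours}
Let $H$ be the graph on $(\F_q\setminus\F_p)\times\F_q$ in which distinct vertices $(x,y)$ and $(x',y')$ are adjacent when $y+y'=xx'$.
A \emph{column} is obtained by fixing $x$, and a \emph{row} by fixing $y$.
The \emph{line} of $u=(x,y)$ is
\[
\ell(u)=\{(x',xx'-y):x'\in\F_q\setminus\F_p\}.
\]
It consists of the neighbours of $u$, and possibly $u$ itself.

There are $p+1$ affine lines of $\F_q^2$ through $u$ that are vertical or have slope in $\F_p$.
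The \emph{blind set} $B(u)$ is the set of vertices of $H$ on them.
It contains the row and the column of $u$.
Fix $\xi\in\F_q\setminus\F_p$, and call $\Gamma=(\xi+\F_p)\times\F_p$ the \emph{core} of $H$.

\begin{lemma}\label{lem:geometry}
Let $u$ be a vertex of $H$.
\begin{itemize}
\item[(a)] Every line has $k$ points, at most one in each row and each column. The lines of distinct vertices share at most one point.
\item[(b)] Every line meets $B(u)$ in at most $p+1$ points, and the line of a neighbour of $u$ meets it only in $u$. A row or column that avoids $u$ meets $B(u)$ in at most $p$ points.
\item[(c)] Every vertex outside $B(u)$ is within distance $2$ of $u$, and $H$ has diameter at most $3$.
\item[(d)] If $u\in\Gamma$, then $\Gamma\subseteq B(u)$. Otherwise $|\Gamma\cap B(u)|\leq p$.
\end{itemize}
\end{lemma}
\begin{proof}
The sets $\ell(w)$ are exactly the traces on $H$ of the non-vertical affine lines with slope outside $\F_p$, and $w\in\ell(u)$ is equivalent to $u\in\ell(w)$.
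Distinct affine lines share at most one point, which gives (a) and (b).

If $u'\notin B(u)$, then $u$ and $u'$ lie on some $\ell(w)$, so both are equal or adjacent to $w$.
By (b), the line of any vertex has a point outside $B(u)$.
This proves (c).

For (d), translate $\Gamma$ to $\F_p^2$.
The first claim is then immediate.
If one of the $p+1$ affine lines defining $B(u)$ meets $\F_p^2$, it has an equation over $\F_p$ and exactly $p$ points in $\F_p^2$.
If two of them do, their intersection $u$ belongs to $\F_p^2$.
\qed
\end{proof}

Orient $H$ so that the in-degree and out-degree of every vertex differ by at most one.
All out-degrees are then at most $q/2$.

The set of \emph{colours} is $J=\mathbb Z_k\times\mathbb Z_q$, again arranged in columns and rows.
A \emph{cluster} is a copy of $H$ with a colouring $(x,y)\mapsto(\sigma(x),\pi(y))\in J$, where $\sigma$ and $\pi$ are bijections.
Each colour occurs once in a cluster, and rows and columns are preserved.
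For a cluster vertex $u$, we regard $\ell(u)$ and $B(u)$ as sets of colours.
We write $W(u)$ for the union of the lines of the out-neighbours of $u$ in its cluster.

\subsection{The strategy profile}
Every player $w$ has a \emph{base time} $\tau(w)\in\{1,2,3\}$ and a \emph{signature} $Q(w)\subseteq J$.
The signature is the set of colours for whose sake an edge to $w$ is bought.
A purchase $(w,t)$ is \emph{regular} if $t=\tau(w)$ and \emph{late} if $t>\tau(w)$.
A \emph{grid} is a set of $r$ colours formed by intersecting $p$ columns with $p$ rows.
There are four kinds of players.

\paragraph{Hubs.}
Each colour $j$ has an \emph{early hub} $a_j$ and a \emph{late hub} $b_j$.
Hubs have base time $3$ and buy nothing.
Let $\Delta_a$ be the set of odd integers of absolute value below $r/2$, and $\Delta_b$ the set of odd integers of absolute value strictly between $r/2$ and $r$.
For $f\in\{a,b\}$, the signature of $f_j$ is the \emph{cross}
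\[
Q(f_j)=j+\big((\Delta_f\times\{0\})\cup(\{0\}\times\Delta_f)\big).
\]
It has centre $j$ and two \emph{arms} of $(r-1)/2$ colours each.
The relation $j'\in Q(f_j)$ is symmetric.
Since $\Delta_a$ and $\Delta_b$ are disjoint sets of odd integers that are much smaller than $k$,
\begin{equation}\label{eq:cross}
Q(a_j)\cap Q(b_j)=\emptyset,\qquad Q(f_j)\cap Q(f_{j'})=\emptyset\ \text{ for }j'\in Q(f_j).
\end{equation}
A player \emph{carries} $j$ if it buys an edge to $a_j$ or $b_j$.
It \emph{joins} $j$ if it makes the two purchases $(a_j,3)$ and $(b_j,5)$.
We fix one colour $j_0$.

\paragraph{Stations.}
There are $M$ disjoint \emph{chains}, each a sequence of players $z_0,\dots,z_{2L-1}$.
The players with odd index are \emph{stations}.
A station has base time $2$, buys nothing, and has a grid as its signature.
The players with even index belong to the next kind.

\paragraph{Auxiliary players.}
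These are listed in Table~\ref{tab:aux}, and each has a grid as its signature.
Connectors and members put the signatures of hubs and stations within their reach.
Sponsors and tags give hubs and stations short routes to all colours.
Helpers remove the incentive to make a late edge earlier.

There is one helper for each triple $(v,w,i)$ such that $i$ is a colour and $v$ makes a late purchase towards $w$ that is not part of joining a colour.
Such a $v$ is a late connector, entry, bridge or member, and $w$ is a late hub or a station.
The number of spares is less than $m$.
It is chosen so that the total number of hubs, stations and auxiliary players is congruent to $n$ modulo $m$.

\begin{table}[t]
\centering
\caption{The auxiliary players.}
\label{tab:aux}
\small
\begin{tabular}{l@{\quad}l@{\quad}c@{\quad}l}
\hline
Type & One for each & $\tau$ & Purchases\\
\hline
early connector & pair $\{j,j'\}$ with $j'\in Q(a_j)$ & 1 & $(a_j,3)$, $(a_{j'},3)$\\
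late connector & pair $\{j,j'\}$ with $j'\in Q(b_j)$ & 1 & $(b_j,5)$, $(b_{j'},5)$\\
entry $z_0$ & chain & 1 & $(z_1,4)$; joins $j_0$\\
bridge $z_h$ & chain and even $h>0$ & 1 & $(z_{h-1},4)$, $(z_{h+1},4)$\\
member & station $w$ and $j\in Q(w)$ & 1 & $(w,4)$, $(b_j,5)$\\
sponsor $e(b_j,i)$ & late hub $b_j$ and colour $i$ & 3 & $(a_j,3)$, $(b_j,3)$\\
sponsor $e(w,i)$ & station $w$ and colour $i$ & 2 & $(w,2)$; joins $j_0$\\
tag & sponsor $e(w,i)$ & 1 & $(e(w,i),\tau(w))$; joins $i$\\
helper & triple $(v,w,i)$, see text & 1 & $(v,1)$, $(e(w,i),\tau(w))$; joins $j_0$\\
spare & see text & 1 & joins $j_0$\\
\hline
\end{tabular}
\end{table}

For an auxiliary player $v$, let $D(v)=\bigcup_{w\in S(v)}Q(w)$.
This set has at most $4r$ colours.
We will arrange that $v$ relies on its own purchases for these colours and gets all the others for free.

\paragraph{Cluster vertices.}
The vertices of a cluster share a base time.
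Each vertex $u$ buys regular edges to its out-neighbours, joins its own colour, and has signature $Q(u)=\ell(u)$.
There are two types of clusters.
\begin{itemize}
\item For each auxiliary player $v$ and each colour $j\notin D(v)\cup Q(v)$, there is a \emph{supporting cluster} with base time $\tau(v)$. Each of its $r$ core vertices also buys a regular edge to $v$. Its colouring must satisfy two conditions.
\begin{itemize}
\item[(S1)] The core is coloured with $Q(v)$.
\item[(S2)] The lines of the core vertices avoid $D(v)$, and one of them contains $j$.
\end{itemize}
\item The remaining players form $N$ \emph{bulk clusters} with base time $1$.
\end{itemize}

There are $O(rm^2+MLrm)$ auxiliary players, each with at most $m^2$ supporting vertices.
So the number of players outside the bulk is $O(p^{42}+MLp^{32})=o(n/q^2)$.
By the choice of the spares, $N$ is an integer.
We have $N=(1+o(1))\,n/q^2$, and hence
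\begin{equation}\label{eq:size}
\alpha=(0.8+o(1))\,rN,\qquad L^2=O(N),\qquad m\leq N,\qquad n-Nm\leq N.
\end{equation}

\subsection{Choice of the grids and colourings}
\begin{lemma}\label{lem:choice}
The grids and colourings can be chosen so that (S1), (S2) and the following hold.
\begin{itemize}
\item[(G1)] The grids of two distinct players share $o(p)$ columns, hence $o(r)$ colours.
\item[(G2)] For auxiliary $v$, the $p$ rows and $p$ columns that define $Q(v)$ avoid $D(v)$. They also avoid $D(w)$ for each auxiliary $w\in S(v)$.
\item[(C1)] If $u$ and $v$ lie in distinct clusters, then $|\ell(u)\cap B(v)|\leq8p$ and $|\ell(u)\cap W(v)|\leq0.6\,q+p$.
\item[(C2)] If $v$ is a cluster vertex, $w\notin S(v)$, and $Q(w)$ is a grid, then $|Q(w)\cap B(v)|=o(r)$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $t_0=\lceil3p/\log p\rceil$, so that $t_0=o(p)$ and $p^{-t_0}\leq2^{-3p}$.

\smallskip\noindent\emph{Grids.}
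Choose them one at a time, starting with the stations and ending with the tags and helpers.
When we treat $v$, the at most $12r$ colours to be avoided in (G2) are known.
A uniformly random grid violates (G2) with probability at most $24rp/k=o(1)$.
It shares at least $t_0$ columns with a given grid with probability at most $\binom p{t_0}(p/k)^{t_0}\leq p^{-t_0}$.
There are at most $n\leq2^p$ earlier grids, so a suitable choice exists.

\smallskip\noindent\emph{Supporting clusters.}
We claim that a uniformly random colouring subject to (S1) satisfies (S2) with probability at least $1/(2q^2)$.
Let $\Lambda$ be the union in $H$ of the lines of the core vertices.
It has at most $r$ points in each row and each column.

The line of $(\xi,0)$ contains $(\xi,\xi^2)$ and $(1/\xi,1)$.
Since $\xi$ has degree $5$ over $\F_p$, the first point lies in a core column but in no core row, and the second lies in a core row but in no core column.
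The line also has points in neither.
As $j\notin Q(v)$, one of these three kinds of points can receive colour $j$, and a fixed point of that kind does so with probability at least $1/q^2$.

Condition on this event, and let $i\in D(v)$.
By (G2), both coordinates of $i$ are outside those of $Q(v)$, and one of them differs from the corresponding coordinate of $j$.
The preimage of that coordinate is uniform among at least $k-p-1$ values, independently of the preimage of the other.
Thus $i$ appears on $\Lambda$ with probability at most $r/(k-p-1)$.
The sum over $i\in D(v)$ is $O(r^2/q)=o(1)$, which proves the claim.

\smallskip\noindent\emph{All colourings.}
Colour the clusters independently and uniformly, subject to (S1) and (S2) for supporting clusters.
To bound the probability of an event, we fix the colourings of all clusters but one.
If that cluster is supporting, we drop its condition (S2), at the cost of a factor $2q^2$, and fix $\sigma$ on its core columns.
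We also fix its $\pi$.
The remaining $k'\geq k-p$ columns are mapped by a uniformly random bijection.

Suppose that at most $\beta$ of these columns have some images declared bad, at most $\gamma$ for each column.
Let $Y$ count the columns that receive a bad image.
Markov's inequality for $\binom Yt$ gives, for integers $t\leq\theta$,
\begin{equation}\label{eq:moment}
\Pr[Y\geq\theta]\leq\binom\beta t\binom\theta t^{-1}\Big(\frac{\gamma}{k'-t}\Big)^t .
\end{equation}

For (C1), randomize the cluster of $u$.
Set aside the at most $p$ points of $\ell(u)$ in fixed columns.
For the first bound, also set aside the point, if any, whose colour is in the row of $v$.
Every other row has at most $p$ colours of $B(v)$.
With $\beta=k'$, $\gamma=p$ and $t=\theta=6p$, the bound \eqref{eq:moment} is at most $(e/6+o(1))^{6p}\leq2^{-3p}$.
For the second bound, every row has at most $q/2$ colours of $W(v)$.
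With $\beta=k'$, $\gamma=q/2$, $\theta=\lceil0.6\,q\rceil$ and $t=r$, we get $(5/6+o(1))^r\leq2^{-3p}$.

For (C2), suppose first that the cluster of $v$ supports $w$.
Then $v$ is not in the core, and Lemma~\ref{lem:geometry}(d) applies.
Otherwise randomize the cluster of $v$.
The row of $v$ contributes at most $p$ colours to $Q(w)\cap B(v)$, and the fixed columns contribute $o(r)$ by (G1).
Outside the row of $v$, at most $p^2$ points of $B(v)$ have their colour in a row of $Q(w)$.
For the columns of these points, declare the $p$ columns of $Q(w)$ bad.
With $\beta=p^2$, $\gamma=p$ and $t=\theta=t_0$, the bound \eqref{eq:moment} is at most $p^{-t_0}$.
If $Y<t_0$, these points contribute at most $pt_0=o(r)$ colours.

The total failure probability is at most $3n^2\cdot2q^2\cdot2^{-3p}<1$.
\qed
\end{proof}
We fix such a choice from now on.

\subsection{Temporal distances}
The \emph{level} of colour $j$ for player $v$ is $\delta(v,j)=\min\{d(v,a_j),d(v,b_j)\}$.
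Let
\[
P(w)=\{j\in J:\delta(w,j)\leq2\}.
\]
An edge to $w$ can provide level $3$ or better only for colours in $P(w)$.

\begin{lemma}\label{lem:levels}
The following hold for all players $v$ and $w$.
\begin{itemize}
\item[(a)] At most two colours have $\delta(w,j)\leq1$. Moreover, $Q(w)\subseteq P(w)$ and $|P(w)\setminus Q(w)|=O(1)$.
\item[(b)] If $w\in S(v)$ and $j\in Q(w)$, then $\delta(v,j)\leq3$.
\item[(c)] Every colour has $\delta(v,j)\leq4$. Equality is possible only if $v$ is a cluster vertex and $j\in B(v)$.
\end{itemize}
\end{lemma}
\begin{proof}
Nobody carries more than two colours and no two hubs are adjacent, which gives the first claim.
If $j\in P(w)$, then $w$ is a hub of $j$, or $j$ is carried by $w$ or by a neighbour of $w$.
We go through the neighbours.
\begin{itemize}
\item \emph{Cluster vertex.} Its neighbours in the cluster carry the colours of $\ell(w)$, except possibly the colour of $w$ itself. The others are two hubs and at most one auxiliary player.
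\item \emph{Auxiliary player.} Its supporting core vertices carry the colours of $Q(w)$. The others are at most four players of $S(w)$, at most one tag, and helpers, which carry $j_0$.
\item \emph{Station.} Its members carry the colours of $Q(w)$. The others carry $j_0$ or nothing.
\item \emph{Hub.} Its connectors carry the colours of $Q(w)$. The only other colour carried by a neighbour is that of the hub.
\end{itemize}
This bounds $|P(w)\setminus Q(w)|$.
It also gives, for each $j\in Q(w)$, a temporal path of length at most $2$ from $w$ to a hub of $j$.
This path starts with label $4$ for a station, with label $5$ for a late hub, and with a label at least $\tau(w)$ otherwise.
Any edge bought towards $w$ can therefore precede it.
This proves (a) and (b).

For a cluster vertex, (c) follows from Lemma~\ref{lem:geometry}(c).
An auxiliary $v$ has level at most $3$ on $D(v)$ by (b), on $Q(v)$ by (a), and on the other colours by (S2).
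A late hub or station $v$ reaches $a_j$ through the sponsor $e(v,j)$ and its tag, with labels $\tau(v),\tau(v),3$.
The early hub $a_i$ does the same through $e(b_i,j)$.
\qed
\end{proof}

The next lemma says that nobody gains by moving its edges to earlier times.

\begin{lemma}\label{lem:relabel}
If $w\in S(v)$, then $d(v,z)\leq1+d(w,z)$ for every player $z$.
\end{lemma}
\begin{proof}
By construction, all edges at $w$ have label at least $\tau(w)$.
A regular purchase can thus precede any temporal path from $w$.

If the purchase is late, then $w$ is a station, with incident labels $2$ and $4$, or a late hub, with incident labels $3$ and $5$.
The purchase has the larger label.
It can precede any path from $w$, except one that starts with an edge of label $\tau(w)$.
Such an edge leads to a sponsor $e(w,i)$.

It remains to see that $v$ reaches $e(w,i)$ in two steps, arriving at time $\tau(w)$.
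If the purchase is part of joining a colour $j$, it does so through $a_j$, with labels $3,3$.
Otherwise it does so through the helper of $(v,w,i)$, with labels $1,\tau(w)$.
\qed
\end{proof}

The \emph{territory} of a chain is its connected component in the graph formed by the edges of labels $1$, $2$ and $4$.
It consists of the chain, the members and sponsors of its stations, the tags and helpers attached to these players, and their supporting clusters.
Edges at hubs and at sponsors of hubs have label $3$ or $5$.
So distinct chains have disjoint territories, and no territory contains a bulk vertex.

\begin{lemma}\label{lem:chains}
Let $v$ be any player.
If $z$ is neither a station nor a bridge, then $d(v,z)\leq7$.
A station or bridge $z_h$ satisfies $d(v,z_h)\leq h+7$.
If $v$ is outside the territory of its chain, then also $d(v,z_h)\geq h$.
\end{lemma}
\begin{proof}
Within two steps, $v$ reaches some cluster no later than its base time.
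Indeed, an auxiliary player is adjacent to a supporting cluster, and a hub or station is adjacent to a sponsor.
Clusters have diameter at most $3$, so $v$ reaches every hub within six steps.
Every player other than a hub, station or bridge has an edge of label $3$ to an early hub or of label $5$ to a late hub.
It is therefore reached within seven steps.
In particular each entry is reached by time $3$, after which $v$ can follow the chain at time $4$.

A temporal path to $z_h$ from outside the territory uses label $3$ or $5$.
The edges at $z_h$ have labels in $\{1,2,4\}$.
So the path uses label $3$, and then ends with a non-empty sequence of edges of label $4$.
The component of $z_h$ in label $4$ is a tree, formed by the chain with its members as leaves.
The only vertex of this tree with an edge of label $3$ is $z_0$.
Hence the final sequence starts at $z_0$ and has $h$ edges.
\qed
\end{proof}

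\subsection{Stability}
We now compare what a player's edges provide with what other edges could provide.
For a function $\varphi$ on colours, write $\varphi(X)=\sum_{j\in X}\varphi(j)$.

\begin{lemma}\label{lem:weights}
For every player $v$ there are weights $\varphi:J\to[0,1]$ and sets $U(w)\subseteq Q(w)$, for $w\in S(v)$, with the following properties.
\begin{itemize}
\item[(a)] If $\delta(v,j)=4$, then $\varphi(j)=1$.
\item[(b)] If $j\in U(w)$, then $j\notin P(w')$ for all $w'\in S(v)\setminus\{w\}$. Moreover, no temporal path of length at most $3$ from $v$ to a hub of $j$ starts with an edge bought by another player.
\item[(c)] $\varphi(U(w))\geq(1-o(1))\,r$ for every $w\in S(v)$.
\item[(d)] $\varphi(P(w))\leq(0.6+o(1))\,r$ for every $w\notin S(v)\cup\{v\}$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:levels}(a), it suffices to prove (d) with $Q(w)$ in place of $P(w)$.
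Signatures have three shapes: lines, grids and crosses.
Two signatures of different shapes share at most $2p$ colours, as one sees by looking at rows and columns.
Property (a) will follow in each case from Lemma~\ref{lem:levels}(c).
If $v$ is a hub or a station, then $S(v)=\emptyset$ and we take $\varphi=0$.

\smallskip\noindent\emph{Auxiliary players.}
Let $\varphi$ be the indicator of $D(v)$.
Let $U(w)$ be the set of all colours of $Q(w)$ that satisfy (b).
The at most four signatures of $S(v)$ pairwise share $o(r)$ colours, by (G1) and \eqref{eq:cross}.
For (c), it remains to show that paths of length at most $3$ starting with an edge bought by another player $u$ reach hubs of only $O(1)$ colours of $D(v)$ in total.
Such a colour is carried by $u$ or by the next vertex of the path.
\begin{itemize}
\item Suppose $u$ is a supporting core vertex. The colour lies in $Q(v)\cup\ell(u)$, which avoids $D(v)$ by (G2) and (S2).
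\item Suppose $u$ is a tag or helper. It carries $j_0$ or the colour of the unique tag of $v$. Its core vertices carry colours of $Q(u)$, which avoids $D(v)$ by (G2).
\item A helper $u$ has one more auxiliary neighbour. If that neighbour is the sponsor, it carries $j_0$ or a colour carried by $v$. If instead $v$ is the sponsor, then $vu$ has label at least $2$, and the edge of label $1$ to that neighbour cannot follow it.
\end{itemize}
This proves (c).

For (d), a line or grid $Q(w)$ has only $o(r)$ colours in $D(v)$.
Let $Q(w)$ be a cross with centre $i$.
It has $O(p)$ colours in the grids of $S(v)$.
The crosses of $S(v)$ have at most two centres, and if there are two, they share a row or a column.
An arm of $Q(w)$ meets such a cross in more than one colour only if the row or column of that arm contains its centre.
This can happen for both arms only if $i$ is one of the centres.
In that case $v$ buys the other hub of $i$, whose cross is disjoint from $Q(w)$, and at most one arm is aligned with the remaining centre.
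In all cases $|Q(w)\cap D(v)|\leq r/2+O(p)$.

\smallskip\noindent\emph{Cluster vertices.}
Let $\varphi$ be $1$ on $B(v)$, $r/q$ on $W(v)\setminus B(v)$, and $0$ elsewhere.
Obtain $U(w)$ from $Q(w)$ by removing $P(u)$ for every neighbour $u\neq w$ of $v$.
Then (b) holds.

If $u$ is a neighbour in the cluster, then $P(u)\subseteq\ell(u)\cup\ell(v)\cup F$.
Here $F$ consists of the at most two colours carried by the player that the cluster supports, if there is one.
Outside the cluster, $v$ has at most three neighbours, each with $|P(u)|\leq r+O(1)$.

Let $w\in S(v)$ lie in the cluster.
The lines of the neighbours of $v$ meet only in $v$, and $|\ell(w)\cap\ell(v)|\leq1$.
Hence $|U(w)|\geq k-O(r)=(1-o(1))\,q$, and each of these colours has weight at least $r/q$.

Let $w\in S(v)$ lie outside the cluster.
Then $Q(w)\subseteq B(v)$: either $Q(w)$ is a cross centred at the colour of $v$, or $v$ is a core vertex and Lemma~\ref{lem:geometry}(d) applies.
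By Lemma~\ref{lem:geometry}(b), the neighbours in the cluster together remove $O(p)$ colours of $B(v)$.
The other neighbours remove $O(p)$ colours of $Q(w)$, by \eqref{eq:cross} and the bound for different shapes.
This proves (c).

For (d) there are four cases.
\begin{itemize}
\item \emph{$w$ is in the cluster of $v$.} Its line meets $B(v)$ in at most $p+1$ colours, and meets each of the at most $q/2$ lines forming $W(v)$ at most once. Its weight is at most $r/2+p+1$.
\item \emph{$w$ is in another cluster.} By (C1), its line has weight at most $8p+(0.6\,q+p)\,r/q$.
\item \emph{$Q(w)$ is a grid.} By (C2), its weight is at most $o(r)+r^2/q=o(r)$.
\item \emph{$Q(w)$ is a cross.} Its centre is not the colour of $v$, since $v$ buys both hubs of that colour. So one arm lies in a row or column that avoids $v$, and meets $B(v)$ in at most $p$ colours. The weight is at most $r/2+p+r^2/q$.\qed
\end{itemize}
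\end{proof}

\begin{lemma}\label{lem:nash}
For large $p$, the profile is a Nash equilibrium.
\end{lemma}
\begin{proof}
Let $v$ switch to an arbitrary strategy, and let $S'$ be the set of players to which it now buys edges.
Put $A=S'\setminus S(v)$ and $R=S(v)\setminus S'$.
Primes denote quantities after the deviation.
The construction cost of $v$ changes by at least $\alpha(|A|-|R|)$.

A path from $v$ does not return to $v$, so only its first edge can be new.
If that edge is bought by another player, the path existed before.
If it is bought by $v$ and leads to $w$, a path to $z$ has length at least $1+d(w,z)$.
Lemma~\ref{lem:relabel} therefore gives
\begin{equation}\label{eq:deviation}
d'(v,z)\geq\min\Big\{d(v,z),\ 1+\min_{w\in A}d(w,z)\Big\}\qquad\text{for all }z.
\end{equation}
In particular, $v$ gains nothing if $A=R=\emptyset$.
Assume now that $|A|+|R|\geq1$.

\smallskip\noindent\emph{Levels.}
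Take $\varphi$ and the sets $U(w)$ from Lemma~\ref{lem:weights}.
These sets are pairwise disjoint by part (b), since $U(w)\subseteq P(w)$.
Let
\[
U_R=\bigcup_{w\in R}U(w),\qquad P_A=\bigcup_{w\in A}P(w),\qquad\eta(j)=\min\{\delta'(v,j),4\}-\delta(v,j).
\]
We always have $|\eta(j)|\leq4$.
Set aside the at most $2|A|$ colours with $\delta(w,j)\leq1$ for some $w\in A$.
For any other colour, \eqref{eq:deviation} shows that $\eta(j)\geq0$, unless $j\in P_A$ and $\delta(v,j)=4$.
In that case $\eta(j)\geq-1=-\varphi(j)$, and $j\notin U_R$ by Lemma~\ref{lem:levels}(b).

If $j\in U_R\setminus P_A$, then Lemma~\ref{lem:weights}(b) leaves no possible first edge for a path of length at most $3$ to a hub of $j$.
So $\eta(j)\geq1$.
Altogether, the colours not set aside satisfy
\[
\eta(j)\geq\varphi(j)\big(\mathbf 1[j\in U_R]-\mathbf 1[j\in P_A]\big).
\]
Parts (c) and (d) of Lemma~\ref{lem:weights} now give
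\begin{equation}\label{eq:levels}
\sum_{j\in J}\eta(j)\geq(1-o(1))\,r|R|-(0.6+o(1))\,r|A| .
\end{equation}

\noindent\emph{Bulk targets.}
Let $z$ be a bulk vertex of colour $j$.
Its edges to $a_j$ and $b_j$ have the largest labels at these hubs, so $d(v,z)\leq\delta(v,j)+1$.

Suppose that the cluster of $z$ avoids $A\cup\{v\}$.
After the deviation, this cluster can still be entered only from hubs, at time $3$ or later, when its edges of label $1$ are no longer usable.
Every temporal path from $v$ to $z$ thus ends with an edge from $a_j$ or $b_j$.
Hence $d'(v,z)-d(v,z)\geq\eta(j)$.

There are at most $(|A|+1)m$ other bulk vertices, and the distance to each decreases by at most $7$.
So the sum of the distances from $v$ to the bulk changes by at least $N\sum_j\eta(j)-O((|A|+1)m)$.

\smallskip\noindent\emph{Other targets.}
At most $|A|$ territories meet $A$.
On each of the corresponding chains, $v$ saves $O(L^2)$ hops in total, by Lemma~\ref{lem:chains}.
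By the same lemma and \eqref{eq:deviation}, the distance to any other player decreases by at most $7$.
By \eqref{eq:size}, the total saving outside the bulk is $O((|A|+1)N)$.

\smallskip
Adding these estimates and using \eqref{eq:size} and \eqref{eq:levels}, we obtain
\[
\begin{aligned}
c'(v)-c(v)&\geq\alpha(|A|-|R|)+N\sum_{j\in J}\eta(j)-O\big((|A|+1)N\big)\\
&\geq(0.2-o(1))\,rN\,(|A|+|R|),
\end{aligned}
\]
which is positive.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
The profile has exactly $n$ players and uses labels $1$ to $5$.
It is a Nash equilibrium by Lemma~\ref{lem:nash}.
At least $n/2$ players are bulk vertices, and they lie outside every territory.
By Lemma~\ref{lem:chains}, each of them pays at least $\sum_{h=1}^{2L-1}h\geq L^2$ for each chain.
The communication cost is therefore at least
\[
\tfrac12\,nML^2=\Omega\big(nL^3/p^{33}\big)=\Omega\big(n^{5/2}/p^{48}\big).
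\]
Since $OPT\leq3n^2$ and $p^{48}=\Theta((n/\alpha)^6)$, the theorem follows.
\qed
\end{proof}

\section{Conclusion and perspectives}
With non-strict paths and hop distances, the price of anarchy of the dynamic network creation game, maximized over $\alpha$, is $\sqrt n$ up to a polylogarithmic factor.
The loss comes from long routes, and five time labels are enough to produce it.
With one label it is $n^{o(1)}$.
We do not know whether two, three or four labels already give a polynomial loss.

Our bounds match up to a factor $n^{o(1)}$ when $n^{1-o(1)}\leq\alpha\leq n/(2\log n)^8$, but they do not determine the price of anarchy for every $\alpha$.
In particular, it is open whether it is constant for $\alpha\leq\sqrt n$, or for $\alpha$ above a constant multiple of $n$, as it is in the static game.

The construction uses consecutive edges with equal labels, so it does not apply to strict paths.
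The foremost and fastest distances proposed in~\cite{BNSTY26} are also left open for non-strict paths.
For these distances a label affects its owner's cost directly, and Lemma~\ref{lem:relabel} would need a different counterpart.

\end{document}
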